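# Exact and near-optimal convergence prefactors for differential-inequalities-based relaxations of the solutions of ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex relaxations of the solutions of parametric ordinary differential equations (ODEs) cannot in general converge pointwise faster than second order, so their quality depends on the prefactor. Schaber, Scott, and Barton (*J. Glob. Optim.* 73:113–151, 2019) bounded the prefactor of relaxation preserving dynamics (RPD) using a logarithmic norm. We improve this result for $C^3$ systems with bounded derivatives whose solutions stay in a known box. For RPD with standard McCormick rules and Harrison's bounds, we derive a linear ODE whose solution bounds the small-box prefactor and, under a nondegeneracy condition, equals it. We show that componentwise methods such as RPD are forced to have exponentially growing prefactors on some contracting systems. We then construct relaxations of polynomial size whose largest gap is at most $2.27$ times the largest gap between the convex and concave envelopes, plus a third-order term. If the variational equation at the box midpoint grows at exponential rate at most $\lambda$, the gap is $O(\theta^2w^2)$ and the extra term is $O(\theta^3w^3)$, for all times $t$ and box widths $w$. Here $\theta=1$, $(1+t)^2$, or $e^{\lambda t}$ for negative, zero, or positive $\lambda$. No relaxation method can improve the worst-case growth $\theta^2$.

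**Keywords** global dynamic optimization · convergence prefactor · convex envelopes · differential inequalities

**Mathematics Subject Classification** 34A40 · 49M20 · 65L70 · 90C22 · 90C26

## 1 Introduction

Kinetic parameter estimation, batch process design, and open-loop control all lead to optimization problems constrained by ODEs. These problems are often nonconvex, and global optimality is usually certified by spatial branch-and-bound. On each parameter box, such an algorithm needs convex underestimators and concave overestimators of the ODE solution, called *state relaxations*.

The work required depends on how quickly the relaxations tighten as the box shrinks. Second-order convergence mitigates the clustering of boxes near a minimizer [5], and the remaining number of boxes depends strongly on the prefactor [22]. The pointwise order cannot exceed two for a function with nonzero Hessian [2]. Further progress must therefore come from the prefactor and its dependence on time.

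There are two main families of methods. The first uses Taylor models [14], whose convergence orders are analyzed in [3]. The second integrates auxiliary ODEs obtained from differential inequalities. It includes Harrison's interval bounds [7], relaxation amplifying dynamics (RAD) [18], and RPD [17]. The two families are combined in [21].

Schaber, Scott, and Barton [15] proved that RAD and RPD converge with order two. Their strongest result, Theorem 5.25, bounds the growth of the RPD prefactor by the logarithmic norm of a matrix $S$ whose off-diagonal entries are overestimation constants. Song and Khan [20] later obtained second-order relaxations at least as tight as RPD, and Ye and Scott [23] gave an improved formulation of RPD. For Taylor models and related set parameterizations, Houska, Villanueva, and Chachuat [8] gave conditions under which enclosures remain stable on infinite horizons near an asymptotically stable equilibrium or periodic orbit. To our knowledge, these works neither determine the prefactor of RPD nor bound a prefactor by a universal multiple of the best possible one.

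This article does both, for $C^3$ systems with a known a priori enclosure (Assumption 3.1). The results for RPD also assume standard McCormick rules (Assumption 4.1). Table 1.1 summarizes the comparison. The main result is Theorem 5.4, which concerns a method that we call the *ellipsoidal–semidefinite* (ES) method.

**Table 1.1** Matrices that govern the growth of the prefactor. $J$ is the state Jacobian, and $\lceil J\rceil$ is $J$ with its off-diagonal entries replaced by their absolute values.

| Method | Matrix | Result |
|---|---|---|
| RPD [15] | $S$ | upper bound |
| RPD (Theorems 4.5, 4.8) | $M\le S$ | upper bound, exact on small boxes if nondegenerate |
| Any componentwise method (Theorem 4.10) | $\lceil J\rceil$ | lower bound, if no state has zero sensitivity |
| ES (Theorem 5.4) | $J$ | within a factor $2.27$ of the envelopes, up to third order |

The ingredients of the ES method are known. Second-order sensitivities were used to relax ODE solutions in [12]. Ellipsoidal differential inequalities are classical [9] and were applied to Taylor remainders in [8, 21]. Diagonal convexification is the basis of $\alpha$BB [1]. Our constant comes from Rietz's proof of Grothendieck's inequality [13], and closely related comparisons between the range of a quadratic form and its semidefinite relaxation appear in [6, 11]. The matrix $\lceil J\rceil$ is familiar from interval growth bounds [10]. Our contribution is the prefactor analysis: the exact formula, the lower bounds, and the comparison with the envelopes at optimal growth in time.

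Section 2 collects preliminary lemmas, and Section 3 states the problem. Section 4 treats RPD and other componentwise methods. Section 5 defines and analyzes the ES method. Section 6 gives two examples, and Section 7 concludes. Three technical proofs are in Appendix A.

## 2 Preliminaries

For an interval vector $Z$, we write $\operatorname{mid}Z$ for its midpoint, $\operatorname{rad}Z$ for its vector of radii, $w_V(Z)=2\operatorname{rad}Z$, and $w(Z)=\|w_V(Z)\|_\infty$. Unmarked norms are Euclidean or induced by the Euclidean norm. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. For intervals, $A=B+O(\delta)$ means that corresponding endpoints differ by $O(\delta)$, and $A\subset B+O(\delta)$ means $A\subset B+[-C\delta,C\delta]$. The constant $C$ may change from line to line.

### 2.1 Comparison and growth estimates

A continuous matrix function $M(t)$ with nonnegative off-diagonal entries has a nonnegative transition matrix $\Psi(t,s)$ for $t\ge s$. Hence an absolutely continuous $y$ with $\dot y\le My+c$ almost everywhere satisfies
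$$y(t)\le\Psi(t,0)y(0)+\int_0^t\Psi(t,s)c(s)\,ds,$$
and likewise with both inequalities reversed. We call this *comparison*.

For $\lambda\in\mathbb R$, define the nondecreasing functions
$$(m(t),\nu(t))=\begin{cases}(1,\,1)&\lambda<0,\\(1+t,\,1+t)&\lambda=0,\\(e^{\lambda t},\,1)&\lambda>0,\end{cases}\qquad \theta(t)=\nu(t)m(t).$$
Direct integration gives, for $j=2,3$,
$$e^{\lambda t}+\int_0^te^{\lambda(t-s)}ds\le C_\lambda m(t),\qquad \int_0^te^{\lambda(t-s)}m(s)^jds\le C_\lambda\nu(t)m(t)^j.\tag{2.1}$$

**Lemma 2.1.** *For $c>0$ there is $c_0>0$, depending only on $c$ and $\lambda$, with the following property. Let $h>0$ and $\theta(T)h\le c_0$. If $\rho\ge0$ is continuous and*
$$\rho(t)\le c\,m(t)h+c\int_0^te^{\lambda(t-s)}\rho(s)^2ds\quad\text{on }[0,T],$$
*then $\rho\le2c\,mh$ on $[0,T]$.*

*Proof.* The conclusion holds strictly at $t=0$. At a first time of equality, the integral term is at most $4c^3C_\lambda\nu m^2h^2\le4c^3C_\lambda c_0\,mh$. For small $c_0$ this is less than $cmh$, a contradiction. ∎

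### 2.2 Relaxations of quadratic functions

For a symmetric $n\times n$ matrix $A$, let
$$\operatorname{osc}A=\max_{\xi\in[-1,1]^n}\xi^TA\xi-\min_{\xi\in[-1,1]^n}\xi^TA\xi.$$
We write $\operatorname{vex}$ and $\operatorname{cav}$ for convex and concave envelopes.

**Lemma 2.2.** *Suppose that $y:[-1,1]^n\to\mathbb R$ differs by at most $r$ from $\xi^TA\xi$ plus an affine function. Then $\operatorname{cav}y-\operatorname{vex}y$ is at most $\operatorname{osc}A+2r$ everywhere and at least $\operatorname{osc}A-2r$ at the origin.*

*Proof.* Subtract the affine function. Constant relaxations give the upper bound. The lower bound follows from $\operatorname{vex}y(0)\le\frac12(y(\xi)+y(-\xi))\le\operatorname{cav}y(0)$, valid for every $\xi$. ∎

Let $D(A)$ be a nonnegative diagonal matrix of least trace such that $D(A)\succeq A$. Finding it is a semidefinite program.

**Lemma 2.3.** *With $\kappa=2.27$, every symmetric $A$ satisfies $\operatorname{tr}D(A)+\operatorname{tr}D(-A)\le\kappa\operatorname{osc}A$.*

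*Proof.* See §A.1. ∎

## 3 Problem statement

Let $I=[0,t_f]$ or $[0,\infty)$, and consider
$$\dot x(t,p)=f(t,x(t,p),p),\qquad x(0,p)=x_0(p),\qquad p\in P.\tag{3.1}$$

**Assumption 3.1.** The sets $P\subset\mathbb R^{n_p}$ and $X'\subset\mathbb R^{n_x}$ are compact boxes with nonempty interiors, and $x(t,p)\in X'$ on $I\times P$. Put $z=(x,p)$ and $Z'=X'\times P$. The function $f$ and its $z$-derivatives up to order three are continuous for $t\in I$ and $z$ near $Z'$, and $x_0$ is $C^3$ near $P$. These derivatives of orders one to three have norm at most $L>0$ on $I\times Z'$ and $P$, respectively.

This assumption holds throughout. Fix a box $\hat P\subset P$. *State bounds* are intervals $X^B(t)=[x^L(t),x^U(t)]$ that contain $x(t,p)$ for all $p\in\hat P$. *State relaxations* are intervals $X^C(t,p)=[x^{cv}(t,p),x^{cc}(t,p)]$ that contain $x(t,p)$, with $x^{cv}$ convex and $x^{cc}$ concave in $p\in\hat P$.

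**Definition 3.2 (Gap).** The *gap* of the relaxations and the *envelope gap* are the vectors with components
$$\Gamma_i(t,\hat P)=\sup_{p\in\hat P}w(X_i^C(t,p)),\qquad \Gamma_i^*(t,\hat P)=\sup_{\hat P}\big(\operatorname{cav}x_i(t,\cdot)-\operatorname{vex}x_i(t,\cdot)\big).$$

Every method has $\Gamma\ge\Gamma^*$. Second-order pointwise convergence with prefactor $\tau$ means that $\Gamma_i\le\tau w(\hat P)^2$ for all $i$ and $\hat P$.

Let $\bar p=\operatorname{mid}\hat P$, $\bar x(t)=x(t,\bar p)$, and $\bar z=(\bar x,\bar p)$. Let $J(t)=\partial_xf(t,\bar z(t))$, with transition matrix $\Phi(t,s)$. The sensitivities $Y=\partial_px(t,\bar p)$ and $H_i=\partial_p^2x_i(t,\bar p)$ solve
$$\dot Y=JY+\partial_pf,\qquad \frac d{dt}H[d]=JH[d]+\partial_z^2f[(Yd,d),(Yd,d)],\tag{3.2}$$
where $H[d]=(d^TH_id)_i$. Their initial values are the derivatives of $x_0$ at $\bar p$.

For $\bar p$ in the interior of $P$, put $P_\varepsilon=\bar p+\varepsilon[-1,1]^{n_p}$. Lemma 2.2 gives
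$$\Gamma^*(t,P_\varepsilon)=g^*(t)\varepsilon^2+O(\varepsilon^3),\qquad g_i^*(t)=\tfrac12\operatorname{osc}H_i(t).\tag{3.3}$$
Thus $g^*$ is the best possible small-box prefactor, measured in the half-width $\varepsilon$. We ask how closely computable relaxations can approach it. As in [15], all auxiliary ODEs are taken to be solved exactly.

## 4 Convergence of componentwise relaxations

We first recall RPD. We then sharpen the bound of [15], determine the exact prefactor, and prove a lower bound for a wider class of methods.

### 4.1 Methods for generating state relaxations

**Assumption 4.1.** Each of $f$ and $x_0$ is given by a finite list of factors $v_k$. A factor is an input variable, a *coefficient* (a bounded continuous function of $t$ alone), or an operation $\phi_k$ on earlier factors:
$$v_a+v_{a'},\qquad v_av_{a'},\qquad\text{or}\qquad u(v_a).$$
For every $t$, interval evaluation on $Z'$ keeps the argument of each $u$ in a fixed compact interval near which $u$ is $C^3$. The following McCormick rules [19] are used.

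Given boxes $Z^C\subset Z^B\subset Z'$, each factor receives intervals $V_k^B$ and $V_k^C$. Inputs receive the components of $Z^B$ and $Z^C$, and coefficients receive their values. For an operation, $V_k^B$ is the range of $\phi_k$ over the $B$-intervals of its operands. Write $\tilde V_k=V_k^B\cap V_k^C$ for the *Cut* of a factor.

- For a sum, $V_k^C=\tilde V_a+\tilde V_{a'}$.
- For a product, each corner $c$ of $V_a^B\times V_{a'}^B$ defines the affine function $\ell_c(y)=y_1y_2-(y_1-c_1)(y_2-c_2)$. Then
$$V_k^C=\Big[\max_{c\in\{LL,UU\}}\min_{\tilde V_a\times\tilde V_{a'}}\ell_c,\ \min_{c\in\{LU,UL\}}\max_{\tilde V_a\times\tilde V_{a'}}\ell_c\Big].$$
- For a univariate function, $V_k^C=[\min_{\tilde V_a}\operatorname{vex}u,\ \max_{\tilde V_a}\operatorname{cav}u]$, with envelopes taken on $V_a^B$.

Denote the intervals of the output $f_i$ by $F_i^B(Z^B)$ and $F_i^C(Z^B,Z^C)$. Let $\mathcal B_i^L(X)$ and $\mathcal B_i^U(X)$ be the lower and upper $i$th faces of a box $X$.

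**Definition 4.2 (Harrison's method and RPD).** Harrison's bounds start from the interval evaluation of $x_0$ on $\hat P$ and solve
$$\dot x_i^L=\min F_i^B(\mathcal B_i^L(X^B)\times\hat P),\qquad \dot x_i^U=\max F_i^B(\mathcal B_i^U(X^B)\times\hat P).$$
Given continuously differentiable state bounds, RPD starts from the $C$-intervals of $x_0$ at $(\hat P,\{p\})$, intersected with $X^B(0)$. It solves
$$\dot x_i^{cv}=\min F_i^C\big(X^B\times\hat P,\ \mathcal B_i^L(X^C)\times\{p\}\big),\qquad \dot x_i^{cc}=\max F_i^C\big(X^B\times\hat P,\ \mathcal B_i^U(X^C)\times\{p\}\big),\tag{4.1}$$
with one switching rule. When $x_i^{cv}=x_i^L$, the first rate is replaced by its maximum with $\dot x_i^L$. When $x_i^{cc}=x_i^U$, the second is replaced by its minimum with $\dot x_i^U$.

We use the following known facts. Harrison's system yields state bounds, and its solution can be continued while it stays in the interior of $X'$ [16]. Solutions of RPD are absolutely continuous in $t$, are state relaxations, and satisfy $X^C\subset X^B$ [17]. As in [15], statements about RPD apply to any solution of its system.

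### 4.2 Convergence-order results

Assumption 4.1 holds in this subsection up to and including Theorem 4.8.

**Definition 4.3 (Gains).** At a reference point $\bar z$, let $\bar v_k=v_k(\bar z)$. Let $\partial_a$ be the partial derivative of $\phi_k$ with respect to its operand $v_a$. Define row vectors $G_k$ to be unit vectors for inputs, zero for coefficients, and otherwise
$$G_k=\sum_a|\partial_a|G_a,$$
where the sum runs over the operands. Along $\bar z(t)$, the rows for the outputs of $f$ form a matrix $(G^x\ G^p)$. Those for $x_0$ form $G^0$. Define
$$M_{ii}=J_{ii},\qquad M_{ij}=G^x_{ij}\quad(j\ne i),$$
and let $\Psi$ be the transition matrix of $M$.

The chain rule gives $|\nabla v_k|\le G_k$. For a box $Z$, put
$$\Lambda_k(Z)=\bar v_k+\nabla v_k(\bar z)(\operatorname{mid}Z-\bar z)+(G_k\operatorname{rad}Z)[-1,1].$$

**Lemma 4.4.** *Let $\bar z\in Z'$ and $Z^C\subset Z^B\subset Z'$, with $Z^B$ within $\infty$-distance $\delta$ of $\bar z$. Then, uniformly in $t$, $\bar z$, and the boxes,*
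$$V_k^B=\Lambda_k(Z^B)+O(\delta^2),\qquad V_k^C=\Lambda_k(Z^C)+O(\delta^2),\qquad \tilde V_k=\Lambda_k(Z^C)+O(\delta^2).$$

*Proof.* See §A.2. ∎

**Theorem 4.5.** *Put $\delta(t)=\max\{w(X^B(t)),w(\hat P)\}$.*

1. *If $X^B(t)\subset X'$, then RPD satisfies $w(X^C(0,p))\le Cw(\hat P)^2$ and, almost everywhere,*
$$\frac d{dt}w_V(X^C)\le M\,w_V(X^C)+C\delta^2\mathbf 1.$$
*The constant depends only on the factor lists and $Z'$.*
2. *Suppose that $\bar x$ stays at distance at least $d_0>0$ from the boundary of $X'$, and that $\|\Psi(t,s)\|\le Ke^{\lambda(t-s)}$ for $s\le t$. There are $c_0,C>0$, depending additionally only on $d_0,K,\lambda$, such that the following holds when $\theta(T)w(\hat P)\le c_0$. Harrison's bounds exist in $X'$ on $[0,T]$, and with these bounds*
$$\delta(t)\le Cm(t)w(\hat P),\qquad \Gamma_i(t,\hat P)\le C\theta(t)^2w(\hat P)^2\qquad(t\le T).$$

*Proof.* Let $W_i$ be the second right-hand side in (4.1) minus the first. Then $\frac d{dt}w(X_i^C)\le W_i$, with equality when $X_i^C$ lies in the interior of $X_i^B$. The two faces in (4.1) have zero $i$th radius, and their midpoints differ only in coordinate $i$. Lemma 4.4 therefore gives
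$$W=Mw_V(X^C)+O(\delta^2).\tag{4.2}$$
Applied to $x_0$ with $Z^C=\{p\}$, the lemma also gives the initial estimate. This proves Claim 1.

The same calculation for Harrison's system gives, while $X^B\subset X'$,
$$\begin{aligned}\tfrac d{dt}\operatorname{rad}X^B&=M\operatorname{rad}X^B+G^p\operatorname{rad}\hat P+O(\delta^2),\\ \tfrac d{dt}(\operatorname{mid}X^B-\bar x)&=J(\operatorname{mid}X^B-\bar x)+O(\delta^2).\end{aligned}\tag{4.3}$$
Variation of constants and (2.1) yield
$$\delta(t)\le Cm(t)w(\hat P)+C\int_0^te^{\lambda(t-s)}\delta(s)^2ds.$$
By Lemma 2.1, $\delta\le Cmw(\hat P)\le Cc_0$ on every subinterval $[0,T']$ on which the bounds exist in $X'$. Since $\bar x\in X^B$, a sufficiently small $c_0$ keeps the bounds away from the boundary of $X'$, so they extend to $[0,T]$. Claim 1, comparison, and (2.1) now give $\Gamma_i\le C\nu m^2w(\hat P)^2$. ∎

**Remark 4.6.** The proofs of [15, Proposition 5.22 and Theorem 5.25] supply $S_{ii}=\alpha_i\ge J_{ii}$ and $S_{ij}=2\tau_i$ for $j\neq i$, where
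$$w(F_i^C)\le\tau_iw(Z^C)+O(w(Z^B)^2).$$
Taking $Z^C=Z^B$ to be a shrinking cube in Lemma 4.4 shows that $\tau_i\ge\sum_jG_{ij}^x\ge|J_{ii}|$. Hence $M\le S$ entrywise. For $n_x\ge2$, the logarithmic norm also satisfies $\mu_\infty(S)\ge\max_i|J_{ii}|$. With those constants, the decay criterion $\mu_\infty(S)<0$ therefore cannot hold for more than one state. Theorem 4.5 gives a time-uniform prefactor on small boxes whenever $\dot y=My$ is uniformly exponentially stable.

The next result shows that $M$ is the correct matrix and identifies the forcing term.

**Definition 4.7.** Let $b$ solve
$$\dot b=Mb+G^p\mathbf 1,\qquad b(0)=G^0\mathbf 1.$$
Put $\beta_k=G_k(b,\mathbf 1)$ for factors of $f$, and $\beta_k=G_k\mathbf 1$ for factors of $x_0$. Set $\gamma_k=0$ for inputs and coefficients, and otherwise
$$\gamma_k=\sum_a|\partial_a|\gamma_a+\begin{cases}0&\text{for a sum},\\2\beta_a\beta_{a'}&\text{for a product},\\\frac12|u''(\bar v_a)|\beta_a^2&\text{for a univariate function}.\end{cases}$$
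Collect the output values in vectors $\gamma^f(t)$ and $\gamma^0$. The point $\bar p$ is *nondegenerate on $[0,T]$* if $\beta_k>0$ for every factor that is not a coefficient, both in $x_0$ and, for almost every $t\in[0,T]$, in $f$.

**Theorem 4.8.** *Let $\bar p$ be interior to $P$, and let $\bar x$ be interior to $X'$ on a finite interval $[0,T]$. Let $g$ solve*
$$\dot g=Mg+\gamma^f,\qquad g(0)=\gamma^0.$$
*Then RPD with Harrison's bounds satisfies $\Gamma(t,P_\varepsilon)\le g(t)\varepsilon^2+O(\varepsilon^3)$, uniformly on $[0,T]$. If $\bar p$ is nondegenerate, then*
$$\lim_{\varepsilon\to0}\varepsilon^{-2}\Gamma(t,P_\varepsilon)=g(t)\qquad(0\le t\le T).$$

*Proof.* Theorem 4.5, applied on $[0,T]$, gives $\delta=O(\varepsilon)$ and $\Gamma=O(\varepsilon^2)$. Equations (4.3) and Lemma 4.4 then give
$$X^B=\bar x+\varepsilon b[-1,1]+O(\varepsilon^2),\qquad V_k^B=\bar v_k+\varepsilon\beta_k[-1,1]+O(\varepsilon^2),\tag{4.4}$$
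where $V_k^B$ refers to the evaluations in (4.1). In §A.3 we deduce that, uniformly in $t$ and $p\in P_\varepsilon$,
$$W\le Mw_V(X^C)+\gamma^f\varepsilon^2+O(\varepsilon^3),\qquad w_V(X^C(0,p))\le\gamma^0\varepsilon^2+O(\varepsilon^3).\tag{4.5}$$
We also show there that equality holds if $p=\bar p$ and no Cut changes an interval. Comparison now proves the upper bound.

For the lower bound, take $p=\bar p$ and put $g^\varepsilon=\varepsilon^{-2}w_V(X^C)$. By Lemma 4.4, each $V_k^C$ is within $O(\varepsilon^2)$ of $\bar v_k$. By (4.4), its Cut is inactive for small $\varepsilon$ whenever $\beta_k>0$. Cuts of coefficients are always inactive. Hence $g^\varepsilon(0)\to\gamma^0$, and
$$\varepsilon^{-2}W-Mg^\varepsilon-\gamma^f\longrightarrow0\quad\text{for almost every }t.$$
This difference is uniformly bounded by (4.2).

Since $b\ge0$, we have $\dot b_i\ge M_{ii}b_i$. Nondegeneracy therefore implies $b_i>0$ on $(0,T]$. Fix $s>0$. For small $\varepsilon$, (4.4) shows that the switching rule is inactive on $[s,T]$, so $\dot g^\varepsilon=\varepsilon^{-2}W$ there.

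If $x_{0,i}$ is not a coefficient, then $b_i(0)>0$. Switching in component $i$ is then inactive on $[0,s]$ as well, and $|\dot g_i^\varepsilon|\le C$. If $x_{0,i}$ is a coefficient, then $g_i^\varepsilon(s)\ge0=\gamma_i^0$. In both cases, $\liminf g_i^\varepsilon(s)\ge\gamma_i^0-Cs$.

Variation of constants and dominated convergence give, for $t\ge s$,
$$\liminf_{\varepsilon\to0}g^\varepsilon(t)\ge\Psi(t,s)(\gamma^0-Cs\mathbf 1)+\int_s^t\Psi(t,r)\gamma^f(r)\,dr.$$
Let $s\to0$ and use $\Gamma\ge\varepsilon^2g^\varepsilon$. ∎

Better relaxations of $f$ can reduce the loss described by $M$. Part of that loss, however, is shared by a whole class of methods.

**Definition 4.9.** A method is *componentwise* if its relaxations are absolutely continuous in $t$ and, for some state bounds $X^B$, the following holds for every $p$. At almost every time at which $X^C$ lies in the interior of $X^B$,
$$\dot x_i^{cv}\le f_i(t,y,p)\quad\forall y\in\mathcal B_i^L(X^C),\qquad \dot x_i^{cc}\ge f_i(t,y,p)\quad\forall y\in\mathcal B_i^U(X^C).$$

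RAD, RPD, and the method of [20] are componentwise, because their rates bound $f_i$ on these faces. Let $\Psi^*$ be the transition matrix of $\lceil J\rceil$.

**Theorem 4.10.** *Let $\bar p$ be interior to $P$, and suppose that no row of $Y$ vanishes anywhere on $[s,t]$. Every componentwise method with $\Gamma(\cdot,P_\varepsilon)=O(\varepsilon^2)$ uniformly on $[s,t]$ satisfies*
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\Gamma(t,P_\varepsilon)\ge\Psi^*(t,s)g^*(s).$$

*Proof.* On $[s,t]$, the range of $x_i$ over $P_\varepsilon$ contains $\bar x_i+c\varepsilon[-1,1]$ for some $c>0$ and all small $\varepsilon$. So does $X_i^B$. Thus $X^C(\cdot,\bar p)$, which is within $O(\varepsilon^2)$ of $\bar x$, is interior to $X^B$.

In Definition 4.9, choose the point of the upper face that maximizes $(Jy)_i$ and the point of the lower face that minimizes it. Taylor expansion at $\bar x$ gives
$$\frac d{dt}w_V(X^C)\ge\lceil J\rceil w_V(X^C)-C\varepsilon^4\mathbf 1.$$
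By Lemma 2.2, $w_V(X^C(s,\bar p))\ge g^*(s)\varepsilon^2-C\varepsilon^3\mathbf 1$. Comparison completes the proof. ∎

## 5 Convergence of ellipsoidal–semidefinite relaxations

Theorem 4.10 is a form of the wrapping effect. To avoid it, we propagate ellipsoidal bounds on Taylor errors and convexify only at the time when relaxations are needed. Assumption 4.1 is not required in this section.

### 5.1 Methods for generating state relaxations

Let $h=\|\operatorname{rad}\hat P\|>0$, and let $\Delta$ be the Euclidean diameter of $Z'$.

**Definition 5.1 (ES method).** Integrate $\bar x$, the sensitivities (3.2), and, for $j=1,2$,
$$\dot Q_j=JQ_j+Q_jJ^T+\eta_j\Big(\frac{Q_j}{r_j}+r_j\,\mathrm{Id}\Big),\qquad r_j=\|Q_j\|^{1/2},\qquad Q_j(0)=\Big(\frac{Lh^{j+1}}{(j+1)!}\Big)^2\mathrm{Id}.\tag{5.1}$$
Here
$$\sigma=(1+\|Y\|)h,\qquad \rho=\min\{\sigma+r_1,\Delta\},$$
$$\eta_1=\tfrac12L\rho^2,\qquad \eta_2=\tfrac12Lr_1(\rho+\sigma)+\tfrac16L\rho^3.$$
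Write $p=\bar p+R\xi$, where $R=\operatorname{diag}(\operatorname{rad}\hat P)$ and $\xi\in[-1,1]^{n_p}$. Put
$$A_i=\tfrac12RH_iR,\qquad q_i=\bar x_i+(YR\xi)_i+\xi^TA_i\xi.$$
The relaxations are
$$\begin{aligned}x_i^{cv}&=\max\Big\{q_i-\sum_jD(-A_i)_{jj}(1-\xi_j^2)-r_2,\ \min X_i'\Big\},\\ x_i^{cc}&=\min\Big\{q_i+\sum_jD(A_i)_{jj}(1-\xi_j^2)+r_2,\ \max X_i'\Big\}.\end{aligned}\tag{5.2}$$
A coordinate $\xi_j$ with $R_{jj}=0$ does not appear in these formulas. The *envelope variant* replaces the two corrected quadratics by $\operatorname{vex}q_i$ and $\operatorname{cav}q_i$.

The auxiliary system has $O(n_xn_p^2+n_x^2)$ states and is integrated once per box. At each output time, (5.2) requires $2n_x$ semidefinite programs of order $n_p$. The envelope variant may be much more expensive.

System (5.1) has a unique positive definite solution on $I$. Indeed, its right-hand side is locally Lipschitz on the positive definite cone, and $Q_j\succeq\Phi(t,0)Q_j(0)\Phi(t,0)^T$. Since $\eta_1$ is bounded, $Q_1$ cannot blow up. Then $\eta_2$ is a known continuous function, and $Q_2$ cannot blow up either.

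### 5.2 Convergence-order results

The growth hypothesis concerns only the midpoint trajectory:
$$\|\Phi(t,s)\|\le Ke^{\lambda(t-s)}\qquad(s\le t,\ s,t\in I).\tag{5.3}$$
It always holds with $K=1$ and $\lambda=L$. It also holds, for some $K$, if the logarithmic norm of $J$ in any fixed vector norm is at most $\lambda$. Since $|\Phi|\le\Psi^*\le\Psi$, it is implied by the growth hypothesis of Theorem 4.5. The ES method does not use $K$ or $\lambda$.

**Lemma 5.2.** *Let $Q$ and $r$ satisfy the differential equation in (5.1), with continuous $\eta\ge0$ and $Q(0)=r(0)^2\mathrm{Id}\succ0$.*

1. *Suppose that $\dot e=Je+\varphi$, $\|e(0)\|\le r(0)$, and $\|\varphi\|\le\eta+c(\|e\|-r)_+$ for a constant $c\ge0$. Then $\|e\|\le r$ on $I$.*
2. *Under (5.3),*
$$r(t)\le Ke^{\lambda t}r(0)+K^2\int_0^te^{\lambda(t-s)}\eta(s)\,ds.$$

*Proof.* Put $y=Q^{-1}e$ and $V=e^Ty$, so that $\|e\|\le r\sqrt V$. Differentiation gives
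$$\dot V=2y^T\varphi-\eta\big(V/r+r\|y\|^2\big).$$
We have $2\|y\|-r\|y\|^2\le1/r$ and $(\|e\|-r)_+\le r(V-1)_+$. Therefore
$$\dot V\le\frac\eta r(1-V)+2cr\|y\|(V-1)_+.$$
Since $V(0)\le1$, Gronwall's inequality applied to $(V-1)_+$ proves Claim 1.

For Claim 2, use $0\preceq Q/r+r\,\mathrm{Id}\preceq2r\,\mathrm{Id}$ in the variation of constants formula for $Q$. This gives
$$e^{-2\lambda t}r(t)^2\le U(t):=K^2r(0)^2+2K^2\int_0^te^{-2\lambda s}\eta(s)r(s)\,ds.$$
Hence $\frac d{dt}\sqrt U\le K^2e^{-\lambda t}\eta$, and integration proves the claim. ∎

**Proposition 5.3.** *Both variants give state relaxations, and $\Gamma_i^*\le2r_1$. The relaxations (5.2) satisfy*
$$\Gamma_i\le\kappa\Gamma_i^*+2(\kappa+1)r_2.\tag{5.4}$$
*In the envelope variant, $x_i^{cv}$ and $x_i^{cc}$ are everywhere within $2r_2$ of the corresponding envelopes of $x_i$.*

*Proof.* Fix $p\in\hat P$ and put $d=p-\bar p$. Define
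$$\zeta=(x-\bar x,d),\qquad \zeta_1=(Yd,d),\qquad e_1=x-\bar x-Yd,\qquad e_2=e_1-\tfrac12H[d].$$
Then $\|\zeta_1\|\le\sigma$ and $\|\zeta\|\le\min\{\sigma+\|e_1\|,\Delta\}$. Taylor's theorem for $x_0$ gives $\|e_j(0)\|\le r_j(0)$.

The segment from $\bar z$ to $\bar z+\zeta$ lies in $Z'$. By (3.2) and Taylor's theorem,
$$\|\dot e_1-Je_1\|\le\tfrac12L\|\zeta\|^2\le\eta_1+L\Delta(\|e_1\|-r_1)_+.$$
Lemma 5.2 gives $\|e_1\|\le r_1$, and hence $\|\zeta\|\le\rho$. Expanding to one further order,
$$\dot e_2-Je_2=\tfrac12\partial_z^2f[\zeta-\zeta_1,\zeta+\zeta_1]+\varphi_3,\qquad \|\varphi_3\|\le\tfrac16L\rho^3.$$
Since $\zeta-\zeta_1=(e_1,0)$, the right-hand side has norm at most $\eta_2$. Thus $\|e_2\|\le r_2$, and in particular $|x_i-q_i|\le r_2$ on $\hat P$.

The corrections in (5.2) are nonnegative on the cube. Also $A_i+D(-A_i)\succeq0$ and $A_i-D(A_i)\preceq0$. So (5.2) defines convex and concave relaxations. By Lemmas 2.3 and 2.2,
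$$\Gamma_i\le\kappa\operatorname{osc}A_i+2r_2\le\kappa(\Gamma_i^*+2r_2)+2r_2.$$
The affine functions $\bar x_i+(Yd)_i\pm r_1$ are relaxations, so $\Gamma_i^*\le2r_1$. Finally, $|x_i-q_i|\le r_2$ implies that corresponding envelopes of $x_i$ and $q_i$ differ by at most $r_2$. This proves the assertions about the envelope variant. ∎

**Theorem 5.4.** *Let Assumption 3.1 hold, and let (5.3) hold at the midpoint of $\hat P$. There is a constant $C$, depending only on $K,\lambda,L,\Delta$, and $n_p$, such that the ES method satisfies the following for all $t\in I$, all $i$, and every width $w(\hat P)>0$.*

1. $\Gamma_i(t,\hat P)\le C\,\theta(t)^2w(\hat P)^2$.
2. $\Gamma_i(t,\hat P)\le2.27\,\Gamma_i^*(t,\hat P)+C\,\theta(t)^3w(\hat P)^3$.
3. *In the envelope variant, both relaxations are within $C\theta(t)^3w(\hat P)^3$ of the corresponding envelopes at every $p\in\hat P$.*

*In particular, if $\lambda<0$, all three bounds are uniform in time, even on $I=[0,\infty)$.*

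*Proof.* Since $h\le\frac12\sqrt{n_p}\,w(\hat P)$, it suffices to prove the bounds with $h$ in place of $w(\hat P)$. Equations (3.2), (5.3), and (2.1) give $\|Y\|\le Cm$, so $\sigma\le Cmh$. Lemma 5.2 gives
$$r_1(t)\le Ce^{\lambda t}h^2+C\int_0^te^{\lambda(t-s)}\rho(s)^2ds.\tag{5.5}$$
Because $\rho\le\sigma+r_1$ and $h\le\Delta$, the function $\rho$ satisfies the integral inequality of Lemma 2.1. Let $c_0$ be the resulting constant.

Suppose first that $\theta(t)h\le c_0$. Then $\rho\le Cmh$ on $[0,t]$. By (5.5) and (2.1), on this interval,
$$r_1\le C\nu m^2h^2,\qquad \eta_2\le C\nu m^3h^3.$$
Applying Lemma 5.2 and (2.1) again, and using that $\nu$ is nondecreasing, gives $r_2\le C\nu^2m^3h^3$. Thus
$$r_1\le C(\theta h)^2,\qquad r_2\le C(\theta h)^3.$$
Proposition 5.3 proves Claims 2 and 3. Claim 1 follows from (5.4), $\Gamma_i^*\le2r_1$, and $\theta h\le c_0$.

Suppose instead that $\theta(t)h>c_0$. All the relaxations and envelopes take values in $X_i'$. Each quantity to be bounded is therefore at most $\Delta\le\Delta(\theta h/c_0)^j$, for $j=2,3$. ∎

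**Corollary 5.5.** *Under Assumption 3.1 alone, at every interior $\bar p$ and every $t\in I$, the ES method satisfies*
$$g^*(t)\le\liminf_{\varepsilon\to0}\frac{\Gamma(t,P_\varepsilon)}{\varepsilon^2}\le\limsup_{\varepsilon\to0}\frac{\Gamma(t,P_\varepsilon)}{\varepsilon^2}\le2.27\,g^*(t).$$

*Proof.* Use (3.3) and Theorem 5.4 with $K=1$ and $\lambda=L$. ∎

We next show that no method can satisfy Claim 1 of Theorem 5.4 with a function that grows more slowly than $\theta^2$.

**Proposition 5.6.** *For each $\lambda$ there are $c>0$ and a scalar system on $I=[0,\infty)$ that satisfies Assumption 3.1, and satisfies (5.3) at $\bar p=0$ with $K=1$, with the following property. For every large $t$ there is $\varepsilon\in(0,1]$ such that $\Gamma^*(t,P_\varepsilon)\ge c\,\theta(t)^2\varepsilon^2$.*

*Proof.* Take $P=[-1,1]$. In each case below, $\bar x=0$ and $J=\lambda$.

For $\lambda<0$, take $\dot x=\lambda x+p^2$ and $x_0=0$. The solutions lie in $[0,1/|\lambda|]$, and $\Gamma^*=\varepsilon^2(1-e^{\lambda t})/|\lambda|$.

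For $\lambda>0$, take $\dot x=\lambda x(1-x^2)$ and $x_0=p$, with $X'=[-1,1]$. Choose $\varepsilon=e^{-\lambda t}$. Then
$$x(t,\varepsilon\xi)=\frac{\xi}{\sqrt{1+\xi^2(1-e^{-2\lambda t})}}\longrightarrow\frac{\xi}{\sqrt{1+\xi^2}}$$
uniformly on $[-1,1]$. The limit is not affine, so $\Gamma^*$ stays bounded away from zero while $\theta\varepsilon=1$.

For $\lambda=0$, take $\dot x=p+x^2(1-x)$ and $x_0=0$, with the invariant box $X'=[-1,2]$. Choose $\varepsilon=5/t^2$. For $p=\varepsilon$, we have $\dot x\ge\varepsilon+x^2/2$ on $[0,\frac12]$. The solution therefore reaches $\frac12$ by time $\pi/\sqrt{2\varepsilon}<t$ and stays above it. For $p=-\varepsilon$, the vector field is positive at $-\sqrt\varepsilon$, so $x\ge-\sqrt\varepsilon$. Hence
$$\Gamma^*\ge\tfrac12\big(x(t,\varepsilon)+x(t,-\varepsilon)\big)-x(t,0)\ge\tfrac14-\tfrac12\sqrt\varepsilon,$$
while $\theta(t)\varepsilon\to5$. ∎

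**Remark 5.7.** A factor larger than one is unavoidable for efficient methods unless P = NP. For $\dot x=p^TAp$, $x_0=0$, and $A\succeq0$, we have $g^*(1)=\max_{\xi\in[-1,1]^{n_p}}\xi^TA\xi$. Approximating this number within any fixed factor below $\pi/2$ is NP-hard [4, Theorem 1.3, stated there for its square root]. Suppose a method could be evaluated in polynomial time and satisfied Claim 2 with such a factor, with $C$ of polynomial bit length. Its gap at the center of an exponentially small cube would give such an approximation.

## 6 Examples and discussion

### 6.1 A contracting system

Consider
$$\dot x_1=-x_1-2x_2+p_1^2,\qquad \dot x_2=2x_1-x_2,\qquad x_0(p)=p\in[-1,1]^2.$$
Here $\|\Phi(t,s)\|=e^{-(t-s)}$, and
$$x(t,p)=e^{Jt}p+p_1^2c(t),\qquad c(t)=\int_0^te^{Js}(1,0)^Tds.$$
Since $\|c\|\le1$, we may take $X'=[-3,3]^2$. The best prefactor is $g_i^*=|c_i|\le1$. By Theorem 5.4, the ES method has one prefactor that is valid for all boxes and all $t\ge0$.

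At $\bar p=0$, the sensitivity $Y=e^{Jt}$ is invertible, and $\mathbf 1^T\lceil J\rceil=\mathbf 1^T$. By Theorem 4.10, every second-order componentwise method satisfies
$$\liminf_{\varepsilon\to0}\varepsilon^{-2}(\Gamma_1+\Gamma_2)\ge e^{t-1}\|c(1)\|_1>0\qquad(t\ge1).$$
Neither tighter state bounds nor tighter relaxations of $f$ can remove this exponential growth.

### 6.2 A reversible chain reaction

The test problem in [15, §6.2] is
$$\dot x_1=-p_1x_1+p_2x_2,\qquad \dot x_2=p_1x_1-(p_2+p_3)x_2+p_4x_3,\qquad \dot x_3=p_3x_2-p_4x_3,$$
with $x_0=(1,0,0)$ and $P=[0,10]^2\times[10,50]^2$. Take $X'=[-1,2]^3$ and any interior $\bar p$. For $t>0$, both $\bar x$ and $b$ are positive, so $\bar p$ is nondegenerate. Moreover, $M=J$ and $\mathbf 1^TM=0$. Definition 4.7 gives
$$\frac d{dt}\mathbf 1^Tb=2+2\bar x_2,\qquad \frac d{dt}\mathbf 1^Tg=4(b_1+2b_2+b_3),$$
with $b(0)=g(0)=0$. Since $0\le\bar x_2\le1$, the exact RPD prefactor satisfies
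$$4t^2\le\mathbf 1^Tg(t)\le16t^2.$$
By Remark 4.6, the bound of [15], with the constants from its proof, grows at exponential rate at least $10$.

Eliminating $x_3=1-x_1-x_2$ leaves a linear system with a Hurwitz matrix, so $g^*$ is bounded in time. By Corollary 5.5, the small-box ES prefactor is bounded as well.

## 7 Conclusion

For smooth systems and standard McCormick rules, the small-box prefactor of RPD at a nondegenerate point solves an explicit linear ODE. Componentwise methods can lose an exponential factor even when the dynamics contract. Under Assumption 3.1, the ES method avoids this loss. Its small-box prefactor is within a factor $2.27$ of the best possible, and its bound over all box sizes has optimal worst-case growth in time.

The factor $2.27$ compares the largest gaps over a box, not the gaps at each point. On large boxes the estimates rely on the a priori enclosure, and a conservative $L$ may make the third-order term dominant until the box is small. We make no claim about running times in branch-and-bound. The best factor attainable in polynomial time remains open.

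## A Supporting lemmas and proofs

### A.1 Proof of Lemma 2.3

We adapt Rietz's argument [13]. Semidefinite duality, for which both problems are strictly feasible, gives
$$\operatorname{tr}D(A)=\omega(A):=\max\{\operatorname{tr}(AX):X\succeq0,\ X_{jj}\le1\}.$$
Let $N$ be a standard normal variable with density $\varphi$, and let $s=0.6744\ldots$ satisfy $\Pr(|N|\le s)=\frac12$. Put $\psi(y)=\max\{-1,\min\{1,y/s\}\}$. Integration by parts gives
$$c_1:=\mathbb E[N\psi(N)]=\frac1{2s},\qquad c_2:=\mathbb E[\psi(N)^2]=\frac{\frac12-2s\varphi(s)}{s^2}+\frac12.$$
Thus $2c_1^2-c_2=2\varphi(s)/s-\frac12>0.442>1/\kappa$.

Let $X$ attain $\omega(A)$, and let $y$ be a centered Gaussian vector with covariance $X$. Define $\xi_j=\sqrt{X_{jj}}\,\psi(y_j/\sqrt{X_{jj}})$, with $\xi_j=0$ if $X_{jj}=0$. Then $\xi\in[-1,1]^n$.

The residual $\xi_j-c_1y_j$ is a function of $y_j$ that is uncorrelated with $y_j$. It is also uncorrelated with every $y_l$, because $y_l$ is a multiple of $y_j$ plus an independent centered variable. Therefore
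$$\mathbb E[\xi\xi^T]=c_1^2X+Z,\qquad Z\succeq0,\qquad Z_{jj}\le c_2-c_1^2.$$
It follows that
$$\max_{[-1,1]^n}\xi^TA\xi\ge c_1^2\,\omega(A)-(c_2-c_1^2)\,\omega(-A).$$
Adding the same inequality for $-A$ gives $\operatorname{osc}A\ge(2c_1^2-c_2)(\omega(A)+\omega(-A))$. ∎

### A.2 Proof of Lemma 4.4

We may assume $\delta\le w(Z')$. All factor values and gains are uniformly bounded by Assumption 4.1. Since
$$|\operatorname{mid}Z^C-\operatorname{mid}Z^B|\le\operatorname{rad}Z^B-\operatorname{rad}Z^C,\qquad |\nabla v_k|\le G_k,$$
we have $\Lambda_k(Z^C)\subset\Lambda_k(Z^B)$. The endpoints of an intersection are a maximum and a minimum of endpoints. The estimate for $\tilde V_k$ therefore follows from the other two.

We prove those by induction on $k$. They are exact for inputs and coefficients. For an operation, the induction hypothesis places the operands' $B$-intervals within $O(\delta)$ of their reference values. On these intervals, $\phi_k$ differs by $O(\delta^2)$ from its linearization at the reference values. So does each $\ell_c$. So do $\operatorname{vex}u$ and $\operatorname{cav}u$, since affine bounds on a function also bound its envelopes.

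Up to $O(\delta^2)$, the intervals $V_k^B$ and $V_k^C$ are thus the images under this linearization of the operands' intervals $V_a^B$ and $\tilde V_a$, respectively. The linearization maps the product of the intervals $\Lambda_a(Z)$ onto $\Lambda_k(Z)$. This completes the induction. ∎

### A.3 Proof of (4.5)

Fix $t$ and $p\in P_\varepsilon$, and put $z=(x(t,p),p)$. Consider either evaluation in (4.1). Its box $Z^C$ is within $O(\varepsilon^2)$ of $z$. Lemma 4.4, with reference point $z$, shows that each $\tilde V_a$ is within $O(\varepsilon^2)$ of $v_a(z)$. Below, $\partial_a$, $\nabla v_k$, and $G_k$ are evaluated at $\bar z$.

For each operation, let
$$N_k=[\operatorname{vex}\phi_k-\phi_k,\ \operatorname{cav}\phi_k-\phi_k].$$
The envelopes are taken over the operands' $B$-intervals and evaluated at the values $v_a(z)$. For a product, they are the maximum and the minimum of the corresponding functions $\ell_c$.

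Each $\ell_c$ has slopes $\partial_a+O(\varepsilon)$. The same holds for the difference quotients of $\operatorname{vex}u$ and $\operatorname{cav}u$. Indeed, $u(y)-u'(\bar v_a)y$ is $O(\varepsilon)$-Lipschitz on $V_a^B$, and taking an envelope on an interval does not increase the Lipschitz constant. All three rules therefore give
$$V_k^C=v_k(z)+N_k+\sum_a\partial_a\big(\tilde V_a-v_a(z)\big)+O(\varepsilon^3).$$

Set $E_k=\{0\}$ for inputs and coefficients, and $E_k=N_k+\sum_a\partial_aE_a$ otherwise. Induction, using $\tilde V_a\subset V_a^C$, gives
$$V_k^C\subset v_k(z)+\nabla v_k(\operatorname{mid}Z^C-z)+(G_k\operatorname{rad}Z^C)[-1,1]+E_k+O(\varepsilon^3),\tag{A.1}$$
with equality up to $O(\varepsilon^3)$ if no Cut is active. The intervals $E_k$ depend only on $z$ and $Z^B$, so they are the same in both evaluations. If $k$ is the output factor for $f_i$, then
$$W_i\le(Mw_V(X^C))_i+w(E_k)+O(\varepsilon^3),\tag{A.2}$$
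again with equality if no Cut is active.

It remains to estimate $w(E_k)=w(N_k)+\sum_a|\partial_a|w(E_a)$. For a sum, $w(N_k)=0$. For a product, the gap between the envelopes is concave, symmetric about the center of the rectangle, and $O(\varepsilon)$-Lipschitz. Its maximum is attained at the center and equals $2\operatorname{rad}V_a^B\operatorname{rad}V_{a'}^B$. For a univariate function, replacing $u$ by its quadratic Taylor polynomial shows that the gap at $y$ is
$$\tfrac12|u''(\bar v_a)|(y-\min V_a^B)(\max V_a^B-y)+O(\varepsilon^3).$$

By (4.4) and Definition 4.7, these formulas give $w(E_k)\le\gamma_k\varepsilon^2+O(\varepsilon^3)$. When $p=\bar p$, each $v_a(z)$ is within $O(\varepsilon^2)$ of $\operatorname{mid}V_a^B$, so equality holds. Substitution in (A.2) proves the first part of (4.5). Applying (A.1) to $x_0$ with $Z^C=\{p\}$ proves the second, including the case of equality. ∎
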